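# On Almost Sure Regret Bounds and Their Price in Stochastic and Linearly Separable Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much exploration a $k$-armed bandit algorithm needs in order to have small regret almost surely on every fixed loss sequence. First, we give an anytime algorithm whose regret is $O(\sqrt{kn})$ in expectation and $O(\sqrt{kn}\log n)$ almost surely, and whose asymptotic regret in stochastic bandits has the optimal order $\sum_i\log(n)/\Delta_i$. The corresponding high-probability statement is known to be false. Second, on linearly separable sequences the same algorithm has expected regret $O(\log n\cdot\log\log\log^* n)$, where $\log^*$ is the iterated logarithm. This improves the $O(\log^2 n\log\log n)$ bound of Pogodin and Lattimore (2019). Finally, we prove that this rate is optimal among all algorithms with almost surely sublinear regret.

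## 1 INTRODUCTION

An adversary fixes an infinite sequence of loss vectors $\ell_t\in[0,1]^k$ before play begins. In round $t$ the learner selects an arm $A_t$, possibly at random, and sees only $\ell_{tA_t}$. The random regret and its expectation are
$$\hat R_n=\max_{i\le k}\sum_{t=1}^n(\ell_{tA_t}-\ell_{ti}),\qquad R_n=\mathbb E[\hat R_n].$$
We call an algorithm *Hannan consistent* if $\limsup_n\hat R_n/n\le0$ almost surely for every such sequence.

A bound on $R_n$ says little about a single run. Pogodin and Lattimore (2019) showed that the minimax optimal INF algorithm can suffer linear regret with constant probability. They also studied linearly separable sequences, where one arm's lead over every other arm grows linearly. For these they gave two algorithms. One has arbitrarily slowly growing regret almost surely, but no worst-case guarantee. The other is minimax optimal in expectation and has $R_n=O(\log^2n\log\log n)$. We ask what is possible on easy sequences when the worst-case guarantee must hold almost surely.

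Theorem 4.1 shows that in stochastic bandits this requirement costs at most a universal constant factor. Theorems 4.1 and 7.1 together show that under linear separation the optimal rate is
$$\log n\cdot\log\log\log^*n.$$
Thus linearly separable bandits are strictly harder than stochastic ones for Hannan consistent algorithms.

The rate has the following explanation. Suppose another arm outperforms the leader for a long stretch around time $t$. A learner that notices earns a profit polynomial in $t$, which pays for heavy exploration until time $\exp(t^c)$. Hence only about $m=\log^*n$ noticed stretches can arrive while the learner is exploring lightly. Deciding reliably whether the $m$th one really threatened the leader takes about $\log m$ samples per doubling of time, which the learner can afford with probability $1/\log m$. It suffices to make missed threats rarer than verified ones, and this costs $\log\log m$ per doubling.

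**Related work.** Hannan consistency with bandit feedback goes back to Baños (1968), and almost sure rates were given by Auer et al. (2002). Zimmert and Seldin (2021) obtained minimax regret together with the stochastic rate of Lai and Robbins (1985), up to constants, and Zhang (2026a) added an optimal first-order bound. These guarantees hold in expectation.

The high-probability algorithms of Bubeck and Slivkins (2012) and Lee et al. (2021) have stochastic bounds of order $\log^2n$. Auer and Chiang (2016) showed that this is necessary. If the stochastic regret is $O(\log^\beta n)$ with $\beta<2$, then for any $\alpha<1$ and $\varepsilon>0$ some sequence causes regret $\Omega(n^\alpha)$ with probability $\Omega(n^{-\varepsilon})$. Their sequence depends on $n$, and we show that no single sequence need succeed infinitely often.

Adversarial bandits with a gap were introduced by Seldin and Slivkins (2014), and are not covered by the improvement of Seldin and Lugosi (2017). The slow almost sure growth mentioned above is due in the stochastic case to Cowan and Katehakis (2015).

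Several of our ingredients have precedents. Switching to an adversarial algorithm after a failed test comes from Bubeck and Slivkins (2012). Auer and Chiang (2016) start tests at random times and offset delays against negative regret, and Zhang (2026b) uses observed credit to finance exploration. Our basic test is the CUSUM rule of Page (1954) with idle periods, similar to that of Banerjee and Veeravalli (2013). The lower bound combines the poorly explored window of Auer and Chiang with a sparse mixture in the style of Ingster (1997).

## 2 NOTATION

Logarithms are natural, except that $\log^*n$ is the number of applications of $\log_2$ needed to bring $n$ to at most $1$. For large $n$ let $\psi(n)=\log\log\log^*n$. We write $x^+=\max\{x,0\}$. The letter $C$ denotes universal constants, and $K$ denotes constants that may depend on the bandit. Both may change from line to line.

To treat fixed and random losses together, we let the vectors $\ell_t$ be independent with means $\mu_t$. A *fixed sequence* has $\ell_t=\mu_t$. In a *stochastic bandit* the vectors are identically distributed.

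**Assumption 2.1 (linear separation).** For every $i>1$,
$$\Delta_i=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n(\mu_{ti}-\mu_{t1})>0.$$

This assumption is in force only where stated. The learner knows neither the gaps nor which arm is labelled $1$.

## 3 COMPARING TWO ARMS

Fix a *default* arm $b$ and a *challenger* $i$, and let $d_t=\mu_{ti}-\mu_{tb}$. The *cost* of round $t$ is $\mu_{tA_t}-\mu_{tb}$.

A *comparison* tosses a fair coin. On heads it plays $i$ and records $Y_t=2\ell_{ti}$. On tails it plays $b$ and records $Y_t=-2\ell_{tb}$. Thus $|Y_t|\le2$, $\mathbb E[Y_t]=d_t$, and the expected cost is $d_t/2$. In the analysis the coin is tossed in every round, so $Y_t$ is defined even when it is not observed.

**Lemma 3.1.** Let $D$ be a uniformly random subset of size $s$ of a finite set of rounds, let $w_t\in\{0,1\}$ be fixed, and put $S=\sum_{t\in D}w_tY_t$. Then $\mathbb E\exp(\lambda(S-\mathbb ES))\le\exp(2\lambda^2s)$ for all $\lambda$. In particular, each tail of $S-\mathbb ES$ at $x$ is at most $\exp(-x^2/(8s))$.

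*Proof.* Let $\phi_t=\mathbb E\exp(\lambda w_tY_t)$. By Maclaurin's inequality, the average of $\prod_{t\in D}\phi_t$ is at most the $s$th power of the average of $\phi_t$. Apply Hoeffding's lemma to $w_tY_t$ at a uniformly random $t$. ∎

A *watch* with rate $q$ and target $T$ operates on a set of rounds called its *lane*. It starts idle. At the start of each round of the lane, an idle watch becomes active with probability $q$ and sets its score to zero. An idle watch plays $b$, while an active watch makes a comparison and adds $Y_t$ to its score. If the score becomes positive, the watch returns to idle. If the score becomes at most $-T$, the watch *fires*, and plays $b$ thereafter.

**Lemma 3.2.**

(a) The recorded comparisons always sum to at most twice the number of activations, minus $T$ if the watch has fired. Hence the expected cost up to any stopping time is at most $q\,\mathbb E|\text{lane}|-\frac T2\mathbb P(\text{fired by then})$.

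(b) Condition on the lane and on all $Y_t$. If the first $l$ values in the lane sum to at most $-G$, then the watch fires within those rounds with probability at least $1-\exp(-q(G-T)/2)$.

*Proof.* No score exceeds $2$, which with optional stopping gives (a).

For (b), assume $G>T$ and let $W_r$ be minus the sum of the first $r$ values. Call $r$ a ladder index if $W_l-W_r\ge T$ and $W_{r'}>W_r$ for all $r<r'\le l$. For each $y\in[0,G-T]$, the last $r\le l$ with $W_r\le y$ is a ladder index, and $y\in[W_r,W_r+2)$. So there are at least $(G-T)/2$ ladder indices.

A watch that is active in round $r+1$, for a ladder index $r$, enters that round with a nonpositive score and therefore fires by round $l$. Failing to fire thus requires the activation coin to fail after every ladder index. ∎

We also use the following bound for a variant of INF with biased estimators, which we call *robust INF*.

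**Theorem 3.3 (Audibert and Bubeck, 2010).** For each horizon $N$ there is an algorithm such that, for every fixed sequence and every $\delta\in(0,1)$, $\mathbb P(\hat R_N>C\sqrt{kN}\log(e/\delta))\le\delta$.

The same bound holds for $\hat R_t$ at each $t\le N$, as one sees by making all losses equal after round $t$.

## 4 THE ALGORITHM

Let $C_1$ be a sufficiently large universal constant, and then choose a sufficiently large universal integer $j_0$. Time is divided into consecutive epochs $I_j$, $j\ge j_0$, of length $N_j=k4^j$. Note that $\sqrt{kN_j}=k2^j$. Epoch $j$ has a default $b_j$, and the other arms are its challengers. For $t\in I_j$ define
$$d_{ti}=\mu_{ti}-\mu_{tb_j},\qquad \bar d_{ji}=\frac1{N_j}\sum_{u\in I_j}d_{ui},\qquad \Lambda_i(t)=\sum_{u=1}^t d_{ui}.$$
So $\Lambda_i$ is the lead of the sequence of defaults over arm $i$.

There are five layers. At the start of each epoch, Layers 1 to 4 in turn claim disjoint, uniformly random sets of unclaimed rounds, one for each challenger. Each set has size at most $2^j$. A *sample* is such a set with a comparison made in every round. Layer 5 plays the remaining rounds.

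**Layer 1: choosing the default.** When a default is installed, set $u_i=1$ and $U_i=S_i=0$ for each challenger. In epoch $j$, take a sample of size $u_i$, add its size to $U_i$ and add its sum to $S_i$.

If $S_i>20\sqrt{jU_i}$, the default is *confirmed against* $i$ and $u_i$ is reset to $1$. Otherwise $u_i$ doubles. If $S_i<-20\sqrt{jU_i}$ for some $i$, the next arm in cyclic order is installed as the default.

Let $v_{ji}$ be the smaller of $j$ and the value of $U_i/S_i$ at the last confirmation against $i$ before epoch $j$. If there has been none, let $v_{ji}=1$. Thus $1/2\le v_{ji}\le j$.

**Layer 2: probes and cycles.** For each challenger, claim a lane of $2^j$ rounds and run a watch with rate $v_{ji}2^{-j}$ and target $2^{3j/4}$. These watches are called *probes*.

Epochs are grouped into cycles. Cycle $m$ starts in epoch $\tau_m$, with $\tau_1=j_0$. An epoch $j$ of cycle $m$ is *quiet* if

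- $j\ge k+2^{\tau_m/4}$, and
- arm $b_j$ was confirmed against each other arm at least once during the epochs in $[j/2,j)$.

Otherwise it is *alert*. The cycle ends with the first quiet epoch in which a probe fires.

**Layer 3: inspections.** In cycle $m$, let $a$ be one plus the number of alarms raised in earlier cycles, and put
$$s=\lceil18a^2\log(m+1)\rceil,\qquad p=\lceil\log(a^3s)\rceil,\qquad h_j=\begin{cases}C_1a^2p&j\text{ quiet},\\ jC_1a^2p&j\text{ alert}.\end{cases}$$
With probability $1/s$, decided once at its start, the cycle is *inspected*. In that case a sample of size $s$ is taken for each challenger in each of its epochs.

When an inspected cycle ends in epoch $j$, draw a checkpoint $t\in I_j$ uniformly and compute
$$\hat\Lambda_i=\sum_{l=\tau_m}^j\frac{N_l}{s}\sum_{u\le t\text{ in the epoch-}l\text{ sample of }i}Y_u.$$
Raise an *alarm* if $\hat\Lambda_i\le5N_j/a$ for some $i\ne b_j$.

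**Layer 4: credit.** Start with $z_{j_0i}=2^{-j_0}$. For each challenger take a sample of size $\min\{2^j,\lceil C_1p/z_{ji}^2\rceil\}$, with mean $\hat d_{ji}$. Set
$$\tilde d_{ji}=\min\{1,(\hat d_{ji}-2^{-j/4})^+\},\qquad z_{j+1,i}=\frac{z_{ji}}{16}+\frac{\tilde d_{ji}}4,$$
where $\tilde d_{ji}=0$ for the default.

**Layer 5: guards.** Assign each remaining round independently and uniformly to one of the $k$ arms. Play the default in its own rounds. On the rounds of challenger $i$, run a watch with rate $r_{ji}4^{-j}$ and target $4^j/r_{ji}$, where
$$r_{ji}=\min\Big\{2^j,\ h_j\Big(v_{ji}+\frac1{v_{ji}z_{ji}^2}\Big)\Big\}.$$
These watches are called *guards*. When any guard fires, all guards stop, and a fresh copy of robust INF with horizon $N_j$ plays the rest of this layer's rounds in the epoch.

**Theorem 4.1.** The algorithm has the following properties.

(a) For every fixed sequence and every $n$, $R_n\le C\sqrt{kn}$.

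(b) For every fixed sequence, almost surely,
$$\limsup_{n\to\infty}\frac{\hat R_n}{\sqrt{kn}\,\log n}\le C.$$

(c) For every stochastic bandit in which arm $1$ is uniquely optimal,
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le C\sum_{i>1}\frac1{\Delta_i}.$$

(d) For every fixed sequence satisfying Assumption 2.1,
$$\limsup_{n\to\infty}\frac{R_n}{\log n\cdot\log\log\log^*n}<\infty.$$

**Remark 4.2.** The time from which the bound in (b) applies depends on the sequence. The constants are large, and the algorithm is not intended for practical use.

We record three facts used throughout.

First, no layer depends on a later one. We may therefore generate the whole run of Layer 1, then that of Layer 2, and so on. Let $\mathcal G_l$ be generated by the whole runs of Layers $1,\dots,l$. Given $\mathcal G_l$, losses in rounds not claimed by those layers keep their original law.

Second, an epoch $j$ of cycle $m$ satisfies $a\le m\le\tau_m\le j$, $2\le p\le\tau_m$ and $s\le2^j$. If it is quiet, then $j\ge2\tau_m$.

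Third, Layers 1 to 4 claim at most $4k2^j$ rounds of epoch $j$. If $F$ is the set of rounds available to any layer and $|y_t|\le1$, it follows that
$$\Big|\frac1{|F|}\sum_{t\in F}y_t-\frac1{N_j}\sum_{t\in I_j}y_t\Big|\le8\cdot2^{-j}.\tag{1}$$

**Lemma 4.3.** Suppose cycle $m$ ends in epoch $j$. Condition on $\mathcal G_2$, on Layer 3 in earlier cycles, on the cycle being inspected, and on the checkpoint $t$. Then each of the events $\pm(\hat\Lambda_i-\Lambda_i(t))>2N_j/a$ has probability at most $(m+1)^{-2}$.

*Proof.* At most $N_{\tau_m}\le k2^j$ rounds precede the cycle. Together with (1), this bounds the bias by $17k2^j\le N_j/a$. Since $\sum_{l\le j}N_l^2\le\frac{16}{15}N_j^2$, Lemma 3.1 bounds each tail of $\hat\Lambda_i-\mathbb E\hat\Lambda_i$ at $N_j/a$ by $\exp(-s/(9a^2))$. ∎

## 5 WORST-CASE BOUNDS

Fix a loss sequence and an arm $i$, and drop the subscript $i$. Define a discounted version of the defaults' true gains by
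$$\gamma_{j_0}=0,\qquad\gamma_{j+1}=\gamma_j/8+\bar d_j^+/4.$$
Then $\gamma_j\le2/7$. Since $N_{j+1}\gamma_{j+1}=N_j\gamma_j/2+N_j\bar d_j^+$, for $A\le B$ we have
$$\frac12\sum_{j=A}^BN_j\gamma_j\le N_A\gamma_A+\sum_{j=A}^{B-1}N_j\bar d_j^+.\tag{2}$$

**Lemma 5.1.** Conditionally on $\mathcal G_3$, $\|z_j\|_q\le\gamma_j+2^{1-j}$ for $q=2$. If epoch $j$ is quiet, this also holds for $q=2p$.

*Proof.* Consider an epoch $l$ whose cycle has $2p\ge q$, and condition also on earlier epochs. Let $\xi=\hat d_l-\mathbb E\hat d_l$. By (1),
$$\tilde d_l\le\bar d_l^++\min\{1,(\xi-2^{-l/4}/2)^+\}.$$
If the sample size is less than $2^l$, Lemma 3.1 gives $\|\xi\|_q\le Cz_l/\sqrt{C_1}\le z_l/4$. Otherwise the last term has $q$-norm at most $\exp(-2^{l/2}/(64p))\le2^{-l}$. By Minkowski's inequality,
$$\|z_{l+1}\|_q\le\|z_l\|_q/8+\bar d_l^+/4+2^{-l}/4.$$
This also holds when $i=b_l$. For $q=2$, iterate from $j_0$. For a quiet epoch, iterate from $\lceil j/2\rceil\ge\tau_m$, using $z\le1$. ∎

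Let $\sigma_j$ be the round of epoch $j$ in which a guard fires, or the epoch's last round if none does. Define
$$g_j(t)=\Big(-\frac1{N_j}\sum_{u\in I_j,\,u\le t}d_u\Big)^+,\qquad g_j=\max_{t\in I_j}g_j(t),\qquad X_j=\max_{t\in I_j,\,t\le\sigma_j}g_j(t).$$
So $g_j$ measures the advantage of arm $i$ over the default, and $X_j$ is the part that the guards miss. Both vanish when $i=b_j$.

**Lemma 5.2.**

(a) If $i\ne b_j$, then $\mathbb P(X_j>x\mid\mathcal G_4)\le C\exp(-c_0xr_j)$, where $C$ and $c_0>0$ do not depend on $C_1$ or $j_0$.

(b) There are variables $E_j(t)$ such that the regret in epoch $j$ up to round $t$ is at most $E_j(t)$ against $b_j$, and at most $E_j(t)+N_jX_j$ against $i$. They satisfy $\mathbb E[E_j(t)]\le Ck2^j$. Almost surely, $\max_tE_j(t)\le Cjk2^j$ for all large $j$.

*Proof.* (a) Since $r_j\le2^j$, we may assume $20\cdot2^{-j}\le x<g_j$. Let $t$ be the first round with $g_j(t)>x$. If $X_j>x$, no guard fires before $t$.

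The sum of the $Y_u$ in arm $i$'s lane before $t$ has mean at most $-x4^j+5\cdot2^j\le-\frac34x4^j$. It is a sum of independent bounded terms with total variance at most $4^{j+1}$. By Bernstein's inequality, it exceeds $-x4^j/2$ with probability at most $\exp(-x^24^j/C)\le\exp(-xr_j/C)$. Otherwise, by Lemma 3.2(b), arm $i$'s guard would fail to fire before $t$ with probability at most $\exp(1/2-xr_j/4)$.

(b) Let $E_j(t)$ be the sum of $4k2^j$, the loss of Layer 5 relative to the default up to round $\min\{t,\sigma_j\}$, and the positive part of robust INF's regret up to round $t$. The two regret bounds follow by splitting the epoch at $\sigma_j$.

The middle term is half the sum of the recorded comparisons plus a martingale with bounded increments. By Lemma 3.2(a), that half-sum is at most the number of activations, which is dominated by a $\mathrm{Binomial}(N_j,2^{-j})$ variable. With Theorem 3.3 this gives the expectation bound. For the last claim, apply the Chernoff and Azuma inequalities, Theorem 3.3 with $\delta=8^{-j}$, a union bound over $t$, and Borel–Cantelli. ∎

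Combining the two bounds in (b), the regret against $i$ over a complete epoch ending in round $t$ is at most
$$E_j(t)+N_jX_j-N_j\bar d_j^+.\tag{3}$$

*Proof of Theorem 4.1(a).* Since $v+1/(vz^2)\ge2/z$, Lemmas 5.1 and 5.2(a) give
$$\mathbb E[X_j\mid\mathcal G_3]\le C2^{-j}+C\,\mathbb E[z_j\mid\mathcal G_3]/h_j\le C2^{-j}+\gamma_j/2.$$
Let $n\in I_B$. Sum (3) over $j<B$ and use Lemma 5.2(b) for epoch $B$. By (2) with $A=j_0$, the terms $N_j\gamma_j/2$ are cancelled, leaving $Ck2^B$. This is at most $C\sqrt{kn}$ when $B>j_0$. When $B=j_0$, use $R_n\le n\le2^{j_0}\sqrt{kn}$. ∎

For the almost sure bound, let $x_j=\gamma_j/(2a)+j2^{-j}$, where $a$ belongs to the cycle containing $j$. Call epoch $j$

- *costly* if $X_j>x_j$;
- *exposed* if $i\ne b_j$ and $\Lambda(t)\le2N_j/a$ for some $t\in I_j$.

There may be infinitely many costly epochs. The next lemma shows that eventually they occur only when the lead is large enough to absorb them.

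**Lemma 5.3.** Almost surely, only finitely many epochs are both costly and exposed.

*Proof.* We bound the probability of a costly epoch by that of a probe firing, and then bound probe firings by alarms.

*Costly epochs.* By Lemma 5.2(a),
$$\mathbb P(j\text{ costly}\mid\mathcal G_3)\le Ce^{-c_0j}+C\,\mathbb E[e^{-y}\mid\mathcal G_3],\qquad y=c_0x_jh_j\max\Big\{\frac2{z_j},\frac1{v_jz_j^2}\Big\}.$$
The norms in Lemma 5.1 are at most $2ax_j$. In an alert epoch, the inequality $e^{-y}\le(2/y)^2$ bounds the last expectation by $C/j^2$. In a quiet epoch, the inequality $e^{-y}\le(p/y)^p$ bounds it by
$$\min\Big\{\frac{pa}{c_0h_j},\ \frac{4pa^2v_jx_j}{c_0h_j}\Big\}^p\le e^{-p}\min\{1,v_jx_j\}.$$
A costly epoch requires $g_j>x_j$, so we may replace $x_j$ by $g_j$ on the right.

*Probes.* Let $f_j$ be the probability, given $\mathcal G_1$, that some probe fires in epoch $j$. Suppose $g_j\ge2^{-j/5}$. By (1) and Lemma 3.1, with probability at least $1/2$ some initial part of arm $i$'s probe lane has sum at most $-2^jg_j/2$. The target is at most $2^jg_j/4$, so Lemma 3.2(b) gives
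$$f_j\ge\tfrac12(1-e^{-v_jg_j/8})\ge\min\{1,v_jg_j\}/C.$$
If instead $g_j<2^{-j/5}$, then $v_jg_j\le j2^{-j/5}$. Hence there is a summable deterministic sequence $(\varepsilon_j)$ such that
$$\mathbb P(j\text{ costly}\mid\mathcal G_3)\le\varepsilon_j+C\,\mathbf 1\{j\text{ quiet}\}\,e^{-p}f_j.\tag{4}$$

Given $\mathcal G_1$, the values $a,p$ and the event that $j$ is quiet and exposed are determined before epoch $j$. The probes of epoch $j$ are independent of them. Let $D_m$ be the event that cycle $m$ ends in an exposed epoch, and index the cycle parameters by $m$. Then
$$\mathbb E\sum_j\mathbf 1\{j\text{ quiet and exposed}\}\,e^{-p}f_j=\mathbb E\sum_me^{-p_m}\mathbf 1_{D_m}.\tag{5}$$

*Alarms.* Condition on $\mathcal G_2$ and on Layer 3 before cycle $m$. This determines $a_m$ and $D_m$. Suppose $D_m$ occurs, with last epoch $j$.

The cycle is inspected with probability $1/s_m$. As $\Lambda$ changes by at most one per round, the checkpoint satisfies $\Lambda(t)\le3N_j/a_m$ with probability at least $1/a_m$. Lemma 4.3 then gives an alarm with probability at least $1/2$. Since $e^{-p_m}\le1/(a_m^3s_m)$, the right side of (5) is at most
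$$2\,\mathbb E\sum_m\frac{\mathbf 1\{\text{alarm in cycle }m\}}{a_m^2}\le2\sum_{a\ge1}\frac1{a^2}.$$
By (4), the expected number of costly exposed epochs is finite. ∎

*Proof of Theorem 4.1(b).* Let $n\in I_B$. Almost surely, the terms $E_j(t)$ and $N_jj2^{-j}$ for $j\le B$ total at most $CBk2^B$ plus a finite random constant. It suffices to bound the remaining terms by another such constant.

Let $A\le B$ be the last costly epoch, and let $a$ be its parameter. Later epochs have parameter at least $a\ge1$. If $A<B$, then by (2) and (3) they contribute at most
$$\sum_{j=A+1}^B\frac{N_j\gamma_j}{2a}-\sum_{j=A+1}^{B-1}N_j\bar d_j^+\le\frac{N_{A+1}\gamma_{A+1}}a\le\frac{2N_A}a.$$

Let $t$ be the earlier of $n$ and the end of epoch $A$. The regret against $i$ up to $t$ equals the regret against the defaults minus $\Lambda(t)$. If $A$ is not exposed, then $\Lambda(t)>2N_A/a$, which cancels the last display. If $A$ is exposed, it lies in the finite set of Lemma 5.3, so $t$ and $N_A$ are bounded. If there is no costly epoch, use (2) from $j_0$.

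Taking the maximum over the $k$ arms completes the proof. ∎

## 6 STOCHASTIC AND LINEARLY SEPARABLE BANDITS

In this section Assumption 2.1 holds, and the bandit is either a fixed sequence or stochastic.

**Lemma 6.1.** There is a $\mathcal G_1$-measurable $J$ with $\mathbb E[4^J]<\infty$ such that $b_j=1$ for all $j\ge J/2$, and for all $j\ge J$ and $i>1$:

(a) arm $1$ was confirmed against $i$ in some epoch of $[j/2,j)$;

(b) $U_i\le2^J+Cj/\Delta_i^2$ at the end of epoch $j$;

(c) $v_{ji}\le4/\Delta_i$, and in the stochastic case also $v_{ji}\ge1/(2\Delta_i)$.

Moreover, $J$ may be taken to exceed any prescribed constant.

*Proof.* Let $\bar S_i$ be the sum of the conditional means of the samples making up $S_i$. Call epoch $j$ *atypical* if $|S_i-\bar S_i|>10\sqrt{jU_i}$ for some challenger at its end. Apply the exponential supermartingale from Lemma 3.1, with a union bound over the arm, the installation epoch and the value of $U_i\le2^j$. This gives
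$$\mathbb P(j\text{ atypical})\le2kj2^je^{-12.5j}\le Cke^{-11j}.\tag{6}$$
Let $J_1$ be the least integer exceeding all atypical epochs and a large constant depending on the bandit. Put $J=4J_1$. Then $\mathbb E[4^J]<\infty$ by (6).

By assumption, $\sum_{t\le n}(\mu_{ti}-\mu_{t1}-\Delta_i/2)\ge-K$ for all $n$. The same sums started at the beginning of epoch $l$ are at least $-K-N_l$. If the default was installed in epoch $l$, the sampling weights $u_i/N_j$ start at $1/N_l$ and never increase. Summation by parts therefore gives, for $j\ge J_1$,
$$S_i\ge\tfrac12\Delta_iU_i-20\sqrt{jU_i}\quad\text{if }b_j=1,\qquad\quad S_1\le-\tfrac12\Delta_{b_j}U_1+20\sqrt{jU_1}\quad\text{if }b_j\ne1.\tag{7}$$

So a default $b\ne1$ is no longer confirmed against arm $1$, and $u_1$ doubles in each epoch. That default is replaced once $U_1>6400j/\Delta_b^2$, which takes at most $K\log j$ epochs. Arm $1$ is never replaced. It is therefore the default from epoch $2J_1$ onwards.

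From then on it is confirmed against $i$ whenever $U_i>6400j/\Delta_i^2$. Doubling gives (a). In each epoch, $U_i$ either increases by one or at most triples from a value at most this threshold, which gives (b).

At a confirmation, (7) yields $2S_i\ge\Delta_iU_i/2$. In the stochastic case we also have $S_i\le\Delta_iU_i+S_i/2$. These inequalities give (c). ∎

**Lemma 6.2.** For $j\ge J$ and $i>1$, $\mathbb E[z_{ji}^{-4}\mid\mathcal G_3]\le K$. In the stochastic case the bound is $C/\Delta_i^4$.

*Proof.* Let $\delta=\Delta_i/4$, and call an epoch $l\ge J/2$ good if $\bar d_{li}\ge\delta$. In a good epoch with sample size $n_l$, Lemma 3.1 shows that $\tilde d_{li}\ge\delta/2$ except with probability $\exp(-n_l\delta^2/128)$. Conditionally on the past,
$$\mathbb E[z_{l+1,i}^{-4}]\le(8/\delta)^4+(16/z_{li})^4\exp(-n_l\delta^2/128)\le C/\delta^4.$$
Here we used that either $n_l\ge z_{li}^{-2}$, or $n_l=2^l$ and $z_{li}\ge16^{-l}$.

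In the stochastic case every epoch $l\ge J/2$ is good. In general, choose $w$ with $4^{-w}<\Delta_i/4$. If $w$ consecutive late epochs ending in round $n$ were not good, arm $1$'s lead over $i$ would be less than $\Delta_in/2$, contradicting Assumption 2.1. The result follows because $z$ falls by a factor of at most $16$ per epoch. ∎

**Lemma 6.3.** Let $h^*_n$ be the largest $h_j$ among quiet epochs that begin by round $n$, or zero if there are none. Then $\mathbb E[h^*_n]\le K\psi(n)$ for large $n$. In the stochastic case, $\mathbb E[h^*_n]\le C$.

*Proof.* Let $\Delta=\min_{i>1}\Delta_i$. For $j\ge J$, $t\in I_j$ and $i>1$,
$$\Lambda_i(t)\ge\Delta_it/2-K-2k2^j\ge\Delta N_j/10.$$
If cycle $m$ ends after epoch $J$ and has $a>70/\Delta$, Lemma 4.3 bounds its conditional alarm probability by $k(m+1)^{-2}$. The number of such alarms therefore has a finite exponential moment. There are at most $J+70/\Delta$ other alarms, so $\mathbb E[\sup_ma_m^3]<\infty$.

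Next, $\tau_{m+1}>2^{\tau_m/4}$ implies $\tau_{m+2}\ge2^{\tau_m}$. Hence at most $2\log^*n+C$ cycles begin by round $n$. In a quiet epoch $h_j\le Ca^3\log\log(m+2)$, which proves the first claim.

Now let the bandit be stochastic, and suppose a cycle ends in epoch $j$. If $b_j\ne1$, then $b_j$ was confirmed against arm $1$, so some epoch in $[j/2,j)$ was atypical. If $b_j=1$, then some run of at most $2^j$ comparisons with positive means summed to at most $-2^{3j/4}$. By (6) and Hoeffding's inequality, the total probability is at most
$$Cke^{-11j/2}+k4^j\exp(-2^{j/2}/8).$$
Cycle $m$ can end only in an epoch $j\ge k+m$. It therefore ends with probability at most $Ce^{-m}$. Since $h_j\le Cm^3$ in its quiet epochs, the second claim follows. ∎

*Proof of Theorem 4.1(c) and (d).* In both cases $R_n=\mathbb E\sum_{t\le n}(\mu_{tA_t}-\mu_{t1})+o(1)$. Let $n\in I_B$, so that $B\le\log n+C$. Let $H$ denote $C\sum_{i>1}1/\Delta_i$ in the stochastic case and a constant $K$ otherwise.

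Condition on $\mathcal G_1$. Rounds before epoch $J$ contribute at most $N_J$. Afterwards the default is arm $1$. A comparison of arm $i$ then costs at most $1$, and at most $\Delta_i$ in the stochastic case. The expected costs of the layers in epochs $J\le j\le B$ are as follows.

- **Layer 1** costs at most $k2^J+HB$ in total, by Lemma 6.1(b).
- **Layer 2** costs at most $H-\frac122^{3j/4}\,\mathbb P(\text{a probe fires in epoch }j\text{ by round }n)$ in epoch $j$, by Lemmas 3.2(a) and 6.1(c).
- **Layer 3** makes on average one comparison per challenger per epoch, so it costs at most $HB$.
- **Layer 4** costs at most $Hp\le Hh_j$ in epoch $j$ given $\mathcal G_3$, by Lemma 6.2.

For **Layer 5**, robust INF costs at most $Ck2^j$ in expectation once started. If every $r_{ji}\le2^j/(2Ck)$, the negative term in Lemma 3.2(a) pays for it. Given $\mathcal G_4$, the layer therefore costs at most
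$$\sum_{i>1}\big(r_{ji}+Ck^32^{-j}r_{ji}^2\big).$$
By Lemmas 6.1(c) and 6.2, and since $h_j\le Cj^4$, the expectation of this given $\mathcal G_3$ is at most $Hh_j+Kj^82^{-j}$.

It remains to sum $Hh_j$. By Lemma 6.1(a), an alert epoch $j\ge J$ of cycle $m$ has $j<k+2^{\tau_m/4}$. These epochs contribute at most
$$K\tau_m^3(k+2^{\tau_m/4})^2.$$
For the cycle containing epoch $J$, this is at most $K4^J$. For each later cycle it is at most $\frac122^{3(\tau_m-1)/4}$, provided $J$ is large enough. It is then cancelled in expectation by the probe that fired in epoch $\tau_m-1$.

Quiet epochs contribute at most $HBh_n^*$. Altogether,
$$R_n\le K\,\mathbb E[4^J]+HB\,(1+\mathbb E[h^*_n]),$$
and Lemma 6.3 completes the proof. ∎

## 7 LOWER BOUND

The factor $\psi(n)$ is necessary even if we give up minimax optimality and ask only for sublinear almost sure regret.

**Theorem 7.1.** Let $k\ge2$. For every Hannan consistent algorithm there is a fixed sequence with $\Delta_i\ge1/64$ for all $i>1$ such that
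$$\limsup_{n\to\infty}\frac{R_n}{\log n\cdot\log\log\log^*n}\ge\frac1{200}.$$

*Proof.* Suppose instead that every such sequence satisfies
$$R_n\le\log(n)\,\psi(n)/200\tag{8}$$
for all sufficiently large $n$. We construct a random sequence, independent of the algorithm's random seed, on which Hannan consistency fails.

**The sequences.** Arm $1$ always has loss $1/2$, and arms $i>2$ always have loss $1$. Arm $2$ has loss $5/8$ except as described below.

Let $T_0=1$ and $T_m=16^{T_{m-1}}$. Phase $m$ consists of the rounds in $(T_{m-1},T_m]$. In each phase choose a window $(T,4T]$, where $T=4^j$ and $j$ is uniform on $\{T_{m-1},\dots,2T_{m-1}-1\}$. There are three types of phase.

- In an *empty* phase nothing changes.
- In an *attack*, each loss of arm $2$ in $(2T,4T]$ is independently replaced by $0$ with probability $1/2$.
- In a *feint* the same happens, and each loss of arm $2$ in $(T,2T]$ is also independently replaced by $1$ with probability $1/2$.

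Phases are independent. A *null* phase is empty or a feint with equal probability. A *$\pi$-phase* is empty with probability $1/2$, an attack with probability $\pi/2$, and otherwise a feint.

Without changes, arm $1$ leads arm $2$ by $n/8$ at time $n$. A feint reduces the mean lead at any time $n$ by at most $7n/64$, with equality at $n=4T$. Windows before the latest one contribute $o(n)$. By the strong law, if all but finitely many phases are null, then almost surely $\Delta_2\ge1/64$.

Call a non-empty phase *unseen* if every pull of arm $2$ in it returns $5/8$. At the end of an attack's window, arm $2$ leads arm $1$ by $T/8-o(T)$. If the attack is unseen, the learner's regret against arm $1$ at that time is at least $-T_{m-1}=-o(T)$. So infinitely many unseen attacks almost surely imply $\limsup_n\hat R_n/n\ge1/32$.

**Claim.** *Let $\mathbb P$ be a law under which all but finitely many phases are null. Obtain $\mathbb Q$ by turning phases $M<m\le2M$ into $\pi$-phases, with $\pi=\sqrt{\log M}/M$. For all large $M$, one of these phases is an unseen attack with $\mathbb Q$-probability at least $1/2$.*

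Apply the claim successively to disjoint, increasingly late blocks. Later changes do not affect earlier events. By the reverse Fatou lemma, the limiting law has infinitely many unseen attacks with probability at least $1/2$. By Fubini's theorem, Hannan consistency then fails on some fixed sequence. It remains to prove the claim.

**The learner explores little.** Let $Z_m$ be the number of times the learner would pull arm $2$ in the chosen window if phase $m$ were empty. It is determined by the seed, the earlier observations and the window.

Let $G_m$ be the event that (8) holds at $n=T_m$ for the realised losses of the first $m-1$ phases followed by an empty phase. Under $\mathbb P$, almost surely only finitely many phases are empty while $G_m$ fails. Each late phase is empty with probability $1/2$ independently of the past. By the conditional Borel–Cantelli lemma, $G_m$ fails only finitely often.

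In an empty phase each pull of arm $2$ costs $1/8$, while earlier gains against arm $1$ are at most $T_{m-1}$. There are $T_{m-1}$ possible windows, and $\log^*T_m\le2m+C$. For $M<m\le2M$ and large $M$, therefore,
$$\mathbb E[Z_m\mathbf 1_{G_m}]\le8+\frac{8\log16}{200}\psi(T_m)\le\frac18\log\log M.$$
By Markov's inequality, the event
$$F=\Big\{\sum_{M<m\le2M}Z_m\le\frac M2\log\log M\Big\}$$
has $\mathbb P$-probability at least $3/4-o(1)$.

**Many phases are unseen.** Let the *data* consist of the seed, the losses before the block and, for each phase of the block, its window, whether it is empty, and the learner's observations. Let $V$ be the number of unseen phases in the block, which is a function of the data.

Under $\mathbb P$, given the earlier data and the window, phase $m$ is non-empty and unseen with probability $2^{-Z_m-1}$. On $F$, Jensen's inequality shows that these probabilities sum to at least $\frac M2(\log M)^{-0.35}$. The difference between $V$ and this sum has variance at most $M$. Hence
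$$\mathbb P\big(F\cap\{V\ge M(\log M)^{-0.4}\}\big)\ge3/4-o(1).\tag{9}$$

**Attacks are hidden among feints.** The likelihood ratio of the data under $\mathbb Q$ and $\mathbb P$ is $\prod_m(1+\xi_m)$. Here $\xi_m=0$ for an empty phase, and otherwise
$$\xi_m=\pi(\rho_m-1),\qquad\rho_m=2^{Z'_m}\,\mathbf 1\{\text{arm 2 never returns 1 in phase }m\},$$
where $Z_m'\le Z_m$ counts those pulls defining $Z_m$ that fall in $(T,2T]$. Under $\mathbb P$, given the earlier data and the window, $\xi_m$ has mean zero and second moment at most $\pi^22^{Z_m}$.

On $F$, only $O(M\log\log M/\log M)$ phases have $2^{Z_m}>\sqrt M$. Each contributes a factor of at least $1-\pi$, so their product is at least $1-o(1)$.

Over the other phases, the $\xi_m$ are martingale differences with total second moment at most $M^{3/2}\pi^2=o(1)$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$, their product is also at least $1-o(1)$, with probability $1-o(1)$. By (9),
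$$\mathbb Q\big(V\ge M(\log M)^{-0.4}\big)\ge3/4-o(1).$$

Finally, the likelihood factorises over phases. Under $\mathbb Q$ and given the data, the non-empty phases are therefore attacks independently, with probabilities $\pi\rho_m/(1-\pi+\pi\rho_m)$. An unseen phase has $\rho_m\ge1$, so its probability is at least $\pi$. On the event in the last display, the probability of no unseen attack is at most
$$(1-\pi)^V\le\exp(-(\log M)^{0.1})=o(1).$$
This proves the claim. ∎

## 8 OPEN QUESTIONS

Our upper bounds rely on the losses being fixed in advance, and we make no claim about adaptive adversaries. Within this model, we do not know whether the factor $\log n$ in Theorem 4.1(b) can be reduced to a power of $\log\log n$, or whether part (c) extends to bandits with several optimal arms. The constant in part (d) depends on the whole sequence, through the number of early alarms, and it would be interesting to know whether it can depend on the gaps alone. Finally, the layers were chosen for the independence they give the analysis. A simpler algorithm, such as follow the regularised leader with an adaptive bias, might have the same guarantees.
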